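# A SHORT PROOF OF THE WORST-CASE ANGLE FORMULA FOR THE AFFINE-SCALING DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear program whose cost vector is not in the row space of the constraint matrix, Lara, Gonzaga and Tunçel proved that the worst-case angle between the cost vector and the affine-scaling directions is the largest acute angle between the cost vector and a minimal linear dependence of the columns. We give a short, self-contained proof of this theorem and of its dual form (for a nonzero right-hand side). The proof uses one optimality condition and an elementary splitting of vectors according to their signs. When the primal and dual problems are both feasible, the same splitting yields their characterization of Ye's smallest large variable measure, and we slightly sharpen their bounds in terms of $\bar\chi(A)$.

**Keywords:** Affine-scaling direction, linear programming, minimal linear dependencies, complexity measures

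**AMS Subject Classification:** 90C05, 90C51, 90C60

## 1 Introduction

Let $A\in\mathbb{R}^{m\times n}$ have full row rank, and let $b\in\mathbb{R}^m$ and $c\in\mathbb{R}^n$. We study the pair of linear programs

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\}.$$

Put $S:=\mathcal N(A)$, so that $S^\perp=\mathcal R(A^T)$, and fix $\bar x$ with $A\bar x=b$. The equality constraints then read $x\in S+\bar x$ and $s\in S^\perp+c$. We always assume

$$c\notin S^\perp\quad\text{and}\quad b\neq0,$$

since otherwise one of the two affine-scaling directions is identically zero. Feasibility is not assumed until Section 4. All norms are Euclidean.

Dikin's affine-scaling algorithm [2] follows the direction of steepest descent in a diagonal metric that changes with the iterate. Tseng and Luo [12] showed, by an indirect argument, that the angle between this direction and $-c$ stays bounded away from a right angle over all such metrics; see also Monteiro, Tsuchiya and Wang [8]. Lara, Gonzaga and Tunçel [6] determined the worst angle exactly. Their main theorem [6, Theorem 4.2] expresses it through the minimal linear dependencies among the columns of $A$.

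The proof in [6], which is the only earlier proof of the exact formula that we know, starts from Dikin's determinantal formula for weighted least squares [3]. It regroups the resulting sum over all bases and identifies the new terms by passing to limits. For the reverse inequality it extends the determinantal formula to submatrices and derives a limit theorem of Megiddo and Shub [7].

None of these steps is needed. The optimality condition for the direction shows that *every* nonzero vector of $S$ whose signs agree with the direction has positive cost. Hence any splitting of the direction without cancellation gives the lower bound. The same condition, applied to two particular vectors, gives the upper bound.

The ingredients have a history. The splitting lemma is Rockafellar's theorem on elementary vectors [10], now a standard tool in linear programming (see Ekbatani, Natura and Végh [4]). We include its proof, which is a variant of the argument of Müller and Regensburger [9, Proposition 5]. Stewart's bound on scaled projections [11] also rests on the fact that positive scalings preserve signs. The closest argument we know is that of Becker et al. [1, Lemmas 2.1 and 3.2], who use sign-compatible decompositions to place weighted minimum-norm solutions of $Ax=b$ in the convex hull of the basic solutions. The scalings in our Lemma 3.2 are those of [6]. Our contribution is the direct route from these ideas to the exact formula.

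Section 2 defines the directions, and Section 3 proves the main theorem (Theorem 3.2) without using any outside result. Section 4, on which the main proof does not depend, treats the complexity measures of [6] for feasible problems. It also shows that their bound near the optimal face needs an additional hypothesis.

## 2 The affine-scaling direction

For $d\in\mathbb{R}^n_{++}$, let $D:=\operatorname{Diag}(d)$. The primal and dual affine-scaling directions are

$$u(d):=\operatorname*{argmin}_{u\in S}\Big\{-c^Tu+\tfrac12\|D^{-1}u\|^2\Big\},\qquad v(d):=\operatorname*{argmin}_{v\in S^\perp}\Big\{-\bar x^Tv+\tfrac12\|Dv\|^2\Big\}.$$

(At the iterate $x$, the primal algorithm moves along $-u(x)$.) The derivative of the first objective at $u(d)$ vanishes along $S$, that is,

$$c^Tw=w^TD^{-2}u(d)\qquad\text{for all } w\in S.\tag{1}$$

Since $c\notin S^\perp$, equation (1) shows that $u(d)\ne0$. Likewise $v(d)\neq0$. The worst-case angles are measured by

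$$\tau_{A,c}:=\inf_{d\in\mathbb{R}^n_{++}}\frac{c^Tu(d)}{\|u(d)\|},\qquad \tau_{A,b}:=\inf_{d\in\mathbb{R}^n_{++}}\frac{\bar x^Tv(d)}{\|v(d)\|}.$$

## 3 Minimal linear dependencies

Write $J(x):=\{i:x_i\ne0\}$ for the support of $x$. We say that $z$ *conforms* to $x$ if $z_ix_i>0$ for all $i\in J(z)$. This relation is transitive. As in [6], a nonzero $x\in S$ is *minimal* if no nonzero vector of $S$ conforms to $x$ and has a smaller support. Define

$$\hat W_P:=\{w \text{ minimal in } S:\ \|w\|=1,\ c^Tw>0\},$$
$$\hat W_D:=\{v\text{ minimal in }S^\perp:\ \|v\|=1,\ \bar x^Tv>0\}.$$

**Lemma 3.1** *(Rockafellar [10]) Let $x$ be a nonzero vector in a linear subspace $S\subseteq\mathbb{R}^n$.*

*(a) If $x$ is minimal, then every $z\in S$ with $J(z)\subseteq J(x)$ is a multiple of $x$.*

*(b) $x$ is a sum of minimal vectors of $S$ that conform to $x$.*

**Proof.** Suppose that $z\in S$ satisfies $J(z)\subseteq J(x)$ and is not a multiple of $x$. Let $\alpha<\beta$ be the smallest and the largest of the ratios $z_i/x_i$, $i\in J(x)$. Then

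$$x=\frac{z-\alpha x}{\beta-\alpha}+\frac{\beta x-z}{\beta-\alpha}.$$

Both summands are nonzero vectors of $S$ that conform to $x$, and each vanishes at some index in $J(x)$. So $x$ is not minimal, which proves (a). If $x$ is not minimal, the definition provides such a $z$. Thus (b) follows from the same splitting by induction on $|J(x)|$. □

**Lemma 3.2** *Let $w\in\hat W_P$. For $0<\epsilon\le1$, set $d_i:=1$ for $i\in J(w)$ and $d_i:=\epsilon$ otherwise. Then $u(d)\to(c^Tw)\,w$ as $\epsilon\to0$.*

**Proof.** Write $u:=u(d)$. Applying (1) to $u$ itself gives

$$\|D^{-1}u\|^2=(Dc)^T(D^{-1}u)\le\|c\|\,\|D^{-1}u\|,$$

so $|u_i|\le d_i\|c\|$ for all $i$. Therefore $u$ stays bounded as $\epsilon\to0$, and each cluster point lies in $S$ and vanishes outside $J(w)$. By Lemma 3.1(a), it has the form $\lambda w$. Since $D^{-2}w=w$, equation (1) gives $w^Tu=c^Tw$ for every $\epsilon$. Hence $\lambda=c^Tw$. □

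The next two statements are Theorems 4.1 and 4.2 of [6]. We prove the primal halves. The dual halves follow by the substitution in the Appendix.

**Theorem 3.1** *For every $d\in\mathbb{R}^n_{++}$, we have $u(d)\in\operatorname{cone}(\hat W_P)$ and $v(d)\in\operatorname{cone}(\hat W_D)$.*

**Proof.** By Lemma 3.1(b),

$$u(d)=\sum_k\lambda_kw^k,\tag{2}$$

where $\lambda_k>0$ and the $w^k$ are minimal unit vectors conforming to $u(d)$. By (1),

$$c^Tw^k=\sum_{i\in J(w^k)}\frac{w^k_i\,[u(d)]_i}{d_i^2}>0.$$

So every $w^k$ belongs to $\hat W_P$. □

**Theorem 3.2** *If $c\notin\mathcal R(A^T)$ and $A\bar x=b\ne0$, then*

$$\tau_{A,c}=\min\{c^Tw:w\in\hat W_P\}>0,\qquad \tau_{A,b}=\min\{\bar x^Tv:v\in\hat W_D\}>0.$$

**Proof.** The set $\hat W_P$ is nonempty by (2). It is finite because, by Lemma 3.1(a), its elements have distinct supports. So $\mu:=\min\{c^Tw:w\in\hat W_P\}$ exists and is positive. From (2) and the triangle inequality,

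$$c^Tu(d)=\sum_k\lambda_k\,c^Tw^k\ \ge\ \mu\sum_k\lambda_k\ \ge\ \mu\,\|u(d)\|.$$

Thus $\tau_{A,c}\ge\mu$. By Lemma 3.2, each $w\in\hat W_P$ is a limit of vectors $u(d)/\|u(d)\|$, so $\tau_{A,c}\le\mu$. □

In particular, the positivity result of Tseng and Luo is a consequence of the proof and is not used in it.

## 4 The smallest large variable complexity measure

In this section, $(P)$ and $(D)$ are both feasible. We use linear programming duality and the theorem of Goldman and Tucker [5]: there are optimal solutions $x^*$ and $s^*$ whose supports $B:=J(x^*)$ and $N:=J(s^*)$ partition $\{1,\dots,n\}$. A feasible $x$ is then optimal exactly when $x_N=0$, and a feasible $s$ exactly when $s_B=0$. Our standing assumptions make $B$ and $N$ nonempty.

Ye's measure [13] is $\sigma_{A,b,c}:=\min\{\sigma_{A,b},\sigma_{A,c}\}$, where

$$\sigma_{A,b}:=\min_{j\in B}\ \sup\{x_j:x\text{ optimal}\},\qquad\sigma_{A,c}:=\min_{j\in N}\ \sup\{s_j:s\text{ optimal}\}.$$

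We allow the value $+\infty$ and set $\min\emptyset:=+\infty$.

### 4.1 A characterization of $\sigma_{A,b,c}$

Let $F_P:=\{w\in S:w_N\ge0\}$ and $F_D:=\{v\in S^\perp:v_B\ge0\}$, and write $w_I^+:=\max_{i\in I}w_i$. For $w\in S$ and any optimal $s$,

$$c^Tw=s_N^Tw_N.\tag{3}$$

Taking $s=s^*$ shows that each $w\in F_P$ has $c^Tw\ge0$, with strict inequality exactly when $w_N\ne0$.

The following is Theorem 5.1 of [6]. We use the same auxiliary dual problem as that paper.

**Theorem 4.1** *If $(P)$ and $(D)$ are feasible, then*

$$\sigma_{A,c}=\min_{w\in\hat W_P\cap F_P}\frac{c^Tw}{w_N^+},\qquad\sigma_{A,b}=\min_{v\in\hat W_D\cap F_D}\frac{\bar x^Tv}{v_B^+}.$$

**Proof.** Call the first minimum $\eta$. Given $w\in\hat W_P\cap F_P$, choose $j\in N$ with $w_j=w_N^+>0$. By (3), $c^Tw\ge s_jw_j$ for every optimal $s$. Hence $\eta\ge\sigma_{A,c}$.

For the converse, we may assume that $\sigma_{A,c}$ is finite. Let $j\in N$ attain it. The linear program

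$$\max\{s_j:s\in S^\perp+c,\ s_B=0,\ s_N\ge0\}$$

has the dual $\min\{c^Tz:z\in F_P,\ z_j\ge1\}$. Take an optimal $z$ and write $z=\sum_kz^k$ as in Lemma 3.1(b). Every $z^k$ lies in $F_P$, so $c^Tz^k\ge0$. If $z^k_j>0$, then $z^k/\|z^k\|\in\hat W_P\cap F_P$, so $c^Tz^k\ge\eta z_j^k$. Summing gives $\sigma_{A,c}=c^Tz\ge\eta z_j\ge\eta$. The second formula follows by the substitution in the Appendix. □

### 4.2 Bounds on $\tau$

A *basis* is an index set $J$ for which $A_J$ is square and nonsingular. Let $\hat\xi_{A,b}$ be the smallest positive entry among the vectors $A_J^{-1}b$, and let $\hat\xi_{A,c}$ be the smallest positive entry among the vectors $c-A^TA_J^{-T}c_J$, with $J$ ranging over all bases. Define

$$\bar\chi(A):=\sup_{d\in\mathbb{R}^n_{++}}\|A^T(AD^2A^T)^{-1}AD^2\|.$$

As $d$ tends to the indicator vector of a basis $J$, this matrix tends to $A^TA_J^{-T}$ padded with zero columns. This gives the well-known inequality

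$$\|A_J^{-1}A\|\le\bar\chi(A).\tag{4}$$

Theorem 5.2 of [6] states the next bounds with the larger denominator $\sqrt{\bar\chi(A)^2+1}$. We pass from minimal vectors to bases as in that paper.

**Theorem 4.2** *If $(P)$ and $(D)$ are feasible, then*

*(a) $\tau_{A,c}\ge\hat\xi_{A,c}/\bar\chi(A)$;*

*(b) $\tau_{A,b}\ge\hat\xi_{A,b}/\bar\chi(A)$.*

**Proof.** (a) Let $w\in S$ be minimal with $c^Tw>0$. Since $c^Tw=w^Ts^*$ and $s^*\geq0$, some entry $w_i$ is positive. Rescale so that $w_i=1$. By Lemma 3.1(a), the columns indexed by $J(w)\setminus\{i\}$ are independent. Extend them to a basis $J$. Since $Aw=0$, we have $i\notin J$ and $w_J=-h$, where $h:=A_J^{-1}A_i$.

The vector $s:=c-A^TA_J^{-T}c_J$ vanishes on $J$, so $c^Tw=s^Tw=s_i$. This number is positive, hence at least $\hat\xi_{A,c}$. The matrix $M:=A_J^{-1}A$ contains an identity matrix and the further column $h$, so $MM^T\succeq I+hh^T$. By (4),

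$$\|w\|^2=1+\|h\|^2\le\|M\|^2\le\bar\chi(A)^2.$$

Now apply Theorem 3.2.

(b) Let $v\in S^\perp$ be minimal with $\bar x^Tv>0$. Since $\bar x^Tv=v^Tx^*$, we may rescale so that $v_i=1$ for some $i$. By Lemma 3.1(a), no nonzero vector of $S^\perp$ vanishes on $K:=\{i\}\cup\{j:v_j=0\}$. So $A_K$ has rank $m$, and $K$ contains a basis $J$.

We have $v=A^TA_J^{-T}v_J$, which forces $i\in J$ and $\|v_J\|=1$. By (4), $\|v\|\le\bar\chi(A)$. Moreover, $\bar x^Tv=(A_J^{-1}b)^Tv_J$ is a positive entry of $A_J^{-1}b$, hence at least $\hat\xi_{A,b}$. Apply Theorem 3.2 again. □

We finish with directions near the optimal face. Put $\omega:=\min\{w_N^+:w\in\hat W_P\cap F_P\}$.

**Theorem 4.3** *Let $(P)$ and $(D)$ be feasible. If $[u(d)]_N\ge0$, then*

$$\frac{c^Tu(d)}{\|u(d)\|}\ge\sigma_{A,c}\,\omega .$$

*If $A_B$ has rank $m$ and the positive vectors $d^k$ satisfy $d_B^k\to\bar d_B>0$ and $d_N^k\to0$, then $[u(d^k)]_N\geq0$ for all large $k$.*

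**Proof.** If $[u(d)]_N\ge0$, every $w^k$ in (2) lies in $\hat W_P\cap F_P$. So $c^Tw^k\ge\sigma_{A,c}\,\omega$ by Theorem 4.1, and the triangle inequality gives the bound.

By (1), $u(d)=D^2(c-A^Ty(d))$ with $y(d)=(AD^2A^T)^{-1}AD^2c$. Write $s^*=c-A^Ty^*$, so that $c_B=A_B^Ty^*$. If $A_B$ has rank $m$, then

$$y(d^k)\to(A_B\bar D_B^2A_B^T)^{-1}A_B\bar D_B^2c_B=y^*.$$

Hence $c_N-A_N^Ty(d^k)\to s_N^*>0$. □

Theorem 5.3 of [6] asserts the limiting lower bound $\sigma_{A,c}\,\omega/\sqrt{\bar\chi(A)^2+1}$ along every such sequence $d^k$, with no condition on signs or rank. In that generality the bound fails. Take

$$A=\begin{pmatrix}1&1&-1&0\\0&0&0&1\end{pmatrix},\qquad b=(0,1)^T,\qquad c=(1,2,3,0)^T.$$

Here $B=\{4\}$, and the optimal slacks are $(1-t,\,2-t,\,3+t,\,0)^T$ for $-3\le t\le1$. Thus $\sigma_{A,c}=4$. Also $\omega=1/\sqrt2$ and $\bar\chi(A)=\sqrt3$, so the asserted bound is $\sqrt2$.

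Let $d^k=(1/k,\,1/k,\,1/k^2,\,1)^T$. (These scalings are admissible in that statement, although they are not feasible points.) The normalized direction does not depend on $d_4$ or on a common factor in $d$. By Lemma 3.2, it tends to $w=(-1,1,0,0)^T/\sqrt2$, and $c^Tw=1/\sqrt2<\sqrt2$.

## Appendix

The primal arguments in Sections 2, 3 and 4.1 involve $A$ only through the subspace $S$. They therefore remain valid after the substitution

$$S\leftrightarrow S^\perp,\qquad c\leftrightarrow\bar x,\qquad d_i\leftrightarrow1/d_i,\qquad N\leftrightarrow B.$$

This turns $u(d)$, $\tau_{A,c}$, $\hat W_P$, $F_P$ and $\sigma_{A,c}$ into $v(d)$, $\tau_{A,b}$, $\hat W_D$, $F_D$ and $\sigma_{A,b}$. The hypothesis $c\notin S^\perp$ becomes $\bar x\notin S$, which says that $b\ne0$.
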